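# Asymptotically Exact Key Node Selection in Directed Random Networks of Large Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—The key nodes of a network are the $M$ nodes whose actuation gives the lowest average control energy. This paper solves the selection problem asymptotically for directed random networks with independent edges and prescribed expected degrees, including power-law degrees. We assume that $M/N\to\rho\in(0,1)$, that the mean degree is $o(N)$ and tends to infinity, however slowly, and that the expected degrees are at least a fixed multiple of the mean. Simultaneously for all node sets, the limiting spectrum of the Gramian depends only on the degrees of the selected nodes. For a fixed horizon and all but countably many $\rho$, the optimal cost per node converges to the minimum of a deterministic functional. For every $\rho$, a choice by degrees attains this minimum after $o(N)$ nodes are added. Every minimizer selects a node when its out-to-in-degree ratio exceeds a threshold depending on the product of its two degrees. When the horizon tends to zero and $1/\rho$ is not an integer, the functional and the optimal node score are found in closed form. In that regime, key nodes have the lowest in-degrees among nodes of equal out-degree, and ranking by the degree ratio alone can be suboptimal.

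**Index Terms**—Complex networks, control energy, degree distribution, free probability, key node selection.

## I. INTRODUCTION

Power grids, gene circuits and social systems have far more state variables than can be actuated. Whoever controls such a network must decide where to attach the inputs, and this decision can change the required energy by orders of magnitude.

If only controllability is required, the problem is well understood. Liu et al. [2] reduced structural controllability to maximum matching, and found that on random networks the degree distribution governs the number of driver nodes. With numerical weights, minimizing the number of actuated nodes is NP-hard [3]. Controllability does not ensure an affordable input, however, as the numerical transition in [4], the lower bounds in [5] and the energy spectra in [6] show. Greedy placement for Gramian metrics is studied in [7] and [8], and [9] is a recent survey. In [10], random matrix theory gives Gramian spectra for Wigner and random regular ensembles, but the placement is not optimized.

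Two works are closest to ours. Ding et al. [1] minimize the average energy over sets of $M$ nodes. They solve a convex relaxation, divide each relaxed weight by the in-degree before rounding, and improve the outcome by swaps. In their experiments, key nodes avoid high in-degrees. Lindmark and Altafini [11] describe energy-efficient placement as an open problem and propose, with numerical support, to rank nodes by the ratio of out-degree to in-degree. Both works suggest that energy has a degree-based theory like that of [2]. To our knowledge, neither the limit of the optimal cost nor the form of the optimal set has been established on these ensembles.

We develop such a theory for directed networks with independent edges and diverging mean degree, under Assumptions 1 and 2 below. The contributions are as follows.

1) The combinatorial problem is reduced to a deterministic problem on the degree distribution (Theorem 1). The lower bound covers sets chosen with full knowledge of the edges, and a choice by degrees matches it with $o(N)$ added nodes. With the exact budget, the optimal cost per node converges for all but countably many $\rho$.

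2) For every fixed horizon, each minimizer is a threshold rule in $k^{\rm out}/k^{\rm in}$, with a threshold depending on $k^{\rm in}k^{\rm out}$ (Theorem 2). Thus the rule of [11] is correct among nodes of equal degree product.

3) For horizons tending to zero and noninteger $1/\rho$, we obtain the leading term of the optimal cost and an explicit node score (Theorem 3). The reciprocal in-degree used in [1] is the first term of this score. The score also shows that the threshold in 2) need not be constant in this regime.

Section II collects the tools, and Section III states the problem. Section IV derives the limit of the cost. Section V identifies the key nodes, Section VI gives examples, and Section VII concludes. Technical proofs are in the appendices.

## II. PRELIMINARIES

### A. Operators With a Trace

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. The $N\times N$ matrices with $\varphi=N^{-1}\mathrm{tr}$ are an example. An *operator* is a closed, densely defined operator affiliated with $\mathcal M$. We write $\ker y$ for its kernel projection and call $1-\varphi(\ker y)$ its normalized rank. The *law* of a self-adjoint operator is its spectral distribution under $\varphi$. Put

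$$[\![y]\!]=\inf\{\varphi(1-Q)+\|yQ\|:\ Q\text{ a projection}\}.$$

Convergence in $[\![\cdot]\!]$ is called convergence in measure. The following facts are standard [13], [14].

1. The operators form a $*$-algebra that is complete in measure. Its operations are continuous, and limits preserve positivity.
2. Ranks obey the usual matrix inequalities. In particular, $[\![y]\!]\le\|QyQ\|+2\varphi(1-Q)$.
3. The Lévy distance between the laws of self-adjoint $y$ and $y'$ is at most $[\![y-y']\!]$.
4. If $0\le y_n\to y$ in measure and $z>0$, then $(y_n+z)^{-1}\to(y+z)^{-1}$ in $L^1(\varphi)$.

### B. Circular Elements

Let $\mathcal D$ be the bounded random variables on a probability space. We take $\mathcal M$ to be generated by $\mathcal D$ and a standard circular element $c$ free from $\mathcal D$. On $\mathcal D$, the trace is the expectation $\mathbb E$. The conditional expectation $E_{\mathcal D}$ onto $\mathcal D$ satisfies

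$$E_{\mathcal D}[cxc^*]=E_{\mathcal D}[c^*xc]=\mathbb Ex,\qquad E_{\mathcal D}[cxc]=0\qquad(x\in\mathcal D).\tag{1}$$

Replacing $c$ by $e^{i\theta}c$ preserves its joint distribution with $\mathcal D$.

**Lemma 1** [15]–[17]:

1. Let $G_N$ have independent centered complex Gaussian entries of variance $1/N$. Take finitely many uniformly bounded deterministic diagonal matrices whose joint empirical law converges. The expected normalized trace of each word in these matrices, $G_N$ and $G_N^*$ converges to the trace of the corresponding word in $\mathcal D$, $c$ and $c^*$.
2. Let $Y$ be a skew-adjoint matrix whose entries are linear combinations of terms $xcx'$ and $xc^*x'$ with $x,x'\in\mathcal D$. Let $M_0$ be a matrix over $\mathcal D$ with strictly positive real part. Then $G=E_{\mathcal D}[(M_0+Y)^{-1}]$ is the unique solution with strictly positive real part of $G=(M_0-E_{\mathcal D}[YGY])^{-1}$.

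### C. Concentration and Sparsification

**Lemma 2** [18]: Let $g$ be a convex $L$-Lipschitz function of independent variables, each lying in an interval of length $\ell$. For a universal constant $C$, we have $\mathbb P(|g-\mathbb Eg|>\delta)\le C\exp(-\delta^2/(C\ell^2L^2))$.

**Lemma 3** [20]: Let $U\in\mathbb R^{N\times r}$ have orthonormal columns, and let $r<k\le N$. One can find in polynomial time a diagonal matrix $D$ with at most $k$ nonzero entries such that

$$0\preceq D\preceq(1+\sqrt{N/k})^2I,\qquad U^TDU\succeq(1-\sqrt{r/k})^2I.$$

The use of Lemma 2 for spectral statistics follows [19]. Lemma 3 rests on the method of [21], which was applied to time-varying actuator schedules in [22].

## III. PROBLEM FORMULATION

For a node set $S$, let the columns of $B$ be the coordinate vectors indexed by $S$, and put $P_S=BB^T$. Consider $\dot x=Ax+Bu$ on $[0,t_f]$. The least energy $\int|u|^2dt$ that steers $x_0$ to the origin is $x_0^TH(S)^{-1}x_0$, where

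$$H(S)=\int_0^{t_f}e^{-At}P_Se^{-A^Tt}\,dt.$$

Averaging over $x_0$ with zero mean and identity covariance gives the problem of [1]:

$$\mathcal E^*(M)=\min_{|S|=M}\mathcal E(S),\qquad\mathcal E(S)=\mathrm{tr}\,H(S)^{-1}.\tag{2}$$

We set $\mathcal E(S)=\infty$ when $H(S)$ is singular. Adding nodes never increases the cost. A minimizer of (2) is a *key node set*.

**Assumption 1:** Node $i$ has a type $(p_i,q_i)\in[p_0,\infty)^2$, where $p_0>0$ is fixed and $\sum_ip_i=\sum_iq_i=N$. The empirical law of the types converges weakly to a law $\nu$ whose two marginals have mean one.

**Assumption 2:** $A_{ij}=\xi_{ij}\omega_{ij}/\sqrt d$, and all the variables $\xi_{ij},\omega_{ij}$ are independent. The indicator $\xi_{ij}$ of the edge $j\to i$ has mean $\min\{1,dp_iq_j/N\}$. The weights $\omega_{ij}$ have a fixed bounded law with second moment one. Moreover, $d=d_N\to\infty$ and $d/N\to0$.

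The networks for different $N$ may be coupled arbitrarily. By Chernoff's bound and the Borel–Cantelli lemma, almost surely

$$\|A\|_F^2\le\alpha N\quad\text{for all large }N,\qquad\alpha=2\|\omega\|_\infty^2.\tag{3}$$

**Remark 1:** This is the directed expected-degree model [23]. It contains Erdős–Rényi (ER) networks and scale-free networks with any exponent above two, and it allows any dependence between the two degrees. The factor $1/\sqrt d$ only fixes the unit of time. For $\omega\equiv1$, the cost of the $0/1$ adjacency matrix on the horizon $t_f/\sqrt d$ is $\sqrt d\,\mathcal E(S)$.

A *profile* is a measurable function $b(p,q)\in[0,1]$, and its *mass* is $\int b\,d\nu$. A sequence of sets $S_N$ *has profile $b$* if

$$\frac1N\sum_{i\in S_N}\delta_{(p_i,q_i)}\to b\,\nu\quad\text{weakly}.$$

By tightness, every sequence has a subsequence with a profile. Every profile is realized by cutting the plane into cells, selecting the appropriate fraction of the nodes in each cell, and refining the cells slowly. All statements below about sequences also apply to subsequences.

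**Remark 2:** Almost surely, profiles are unchanged if the types are replaced by the observed degrees $(k_i^{\rm in}/d,k_i^{\rm out}/d)$. Indeed, Assumption 1 makes the $q_j$ uniformly integrable. So, uniformly over nodes with $p_i\le R$, the variable $k_i^{\rm in}/d$ has mean $p_i+o(1)$ and variance at most $R/d$. These variables are independent. The inequalities of Chebyshev and Hoeffding then give $k_i^{\rm in}/d=p_i+o(1)$ for all but $o(N)$ nodes. Out-degrees are treated in the same way.

## IV. LIMIT PROBLEM FOR KEY NODES SELECTION

We first assign a cost to each profile and then show that it governs (2).

### A. Cost of a Profile

Hubs make the limit of $A$ unbounded, so its Gramian needs a definition. Expanding the exponentials suggests

$$g_n(a,\sigma)=\sum_{j,k=0}^nm_{jk}\,a^j\sigma a^{*k},\qquad m_{jk}=\int_0^{t_f}\frac{(-t)^{j+k}}{j!\,k!}\,dt.\tag{4}$$

**Lemma 4:** Let $\varphi(a^*a)\le\alpha$ and $0\le\sigma\le1$. For every $\varepsilon\in(0,1)$, there is a projection $Q$ with

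$$\varphi(1-Q)\le\varepsilon,\qquad\|a^{*k}Q\|\le(3\alpha/\varepsilon)^{k/2}(k!)^{3/4}\quad(k\ge0).\tag{5}$$

The operators $g_n(a,\sigma)$ converge in measure to an operator $g(a,\sigma)\ge0$, at a rate depending only on $\alpha$ and $t_f$. For every $n$,

$$\varphi(\ker g(a,\sigma))\le\varphi\Big(\ker\sum_{k=0}^na^k\sigma a^{*k}\Big).\tag{6}$$

*Proof:* See Appendix A.

For matrices, $g(A,P_S)=H(S)$. Given a profile $b$, let $(p,q)$ have law $\nu$, and let $s\in\{0,1\}$ satisfy $\mathbb P(s=1\mid p,q)=b(p,q)$. Define

$$a=p^{1/2}c\,q^{1/2},\qquad h_b=g(a,s),\qquad F(b)=\varphi(h_b^{-1}).\tag{7}$$

Lemma 4 applies because $\varphi(a^*a)=\mathbb Ep\,\mathbb Eq=1$. We put $F(b)=\infty$ if $h_b$ has a kernel. The limit problem is

$$F^*(\rho)=\inf\Big\{F(b):\int b\,d\nu=\rho\Big\}.\tag{8}$$

The next lemma expresses $F$ through ordinary matrix equations.

**Lemma 5:** Let $p,q,\sigma\in\mathcal D$ be nonnegative, and put $a=p^{1/2}cq^{1/2}$. Let $m=(m_{jk})_{j,k=0}^n$ be any positive semidefinite matrix, and put $K=\sum m_{jk}a^j\sigma a^{*k}$. Let $Z$ be the shift matrix with $Z_{k+1,k}=1$. For $z,\eta>0$, there are unique deterministic matrices $\Theta,\Gamma\succeq0$ such that

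$$\begin{aligned}\Lambda&=\sigma m+\eta I+p\Gamma,&\Sigma&=\mathrm{diag}(z^{-1},\eta,\dots,\eta)+q\Theta,\\ \Theta&=Z\,\mathbb E[p(\Lambda+\Sigma^{-1})^{-1}]Z^T,&\Gamma&=Z^T\mathbb E[q(\Sigma+\Lambda^{-1})^{-1}]Z.\end{aligned}\tag{9}$$

They are diagonal if $m$ is diagonal. As $\eta\to0$,

$$[(\Lambda+\Sigma^{-1})^{-1}]_{00}\to E_{\mathcal D}[(K+z)^{-1}]\quad\text{in }L^\infty.\tag{10}$$

*Proof:* See Appendix B.

To evaluate $F(b)$, use (9) with $m$ from (4), with $\sigma=s$, and with $p,q$ truncated at $R$. Take the expectation in (10), and let $\eta\to0$, $R\to\infty$, $n\to\infty$ and $z\to0$, in this order.

One special case can be solved explicitly. Suppose that $b$ has mass $\rho$ and that, for an integer $J\ge1$,

$$\frac1{J+1}<\rho<\frac1J.\tag{11}$$

With $f(y)=y/(1+y)$, define $y_1,\dots,y_J>0$ by

$$\mathbb E[(1-s)f(pq\,y_k)]=1-(k+1)\rho\quad(1\le k<J),\qquad\mathbb E[s\,f(q\,y_J)]=1-J\rho.\tag{12}$$

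The left sides increase strictly from $0$ to $1-\rho$ and from $0$ to $\rho$, respectively. So each equation has exactly one solution. Put

$$\Phi(b)=\mathbb E\Big[\frac{1-s}{p}\Big]\prod_{k=1}^J\frac{y_k}{1-k\rho}.\tag{13}$$

**Lemma 6:** Assume (11), and let $a,s$ be as in (7). Put $K_<=\sum_{k<J}a^ksa^{*k}$ and $K_\mu=\mu K_<+a^Jsa^{*J}$. Then $\varphi(\ker K_<)=1-J\rho$, and

$$\varphi((K_\mu+z)^{-1})\to\Phi(b)\quad\text{as }(z,\mu)\to(0,\infty).$$

*Proof:* See Appendix C.

The kernel of $K_\mu$ does not depend on $\mu>0$, and its trace is at most $z\varphi((K_\mu+z)^{-1})\to0$. By (6), $h_b$ therefore has no kernel under (11).

### B. Convergence Analysis

A key node set depends on the edges. We thus need a limit theorem that holds for all $2^N$ sets at once.

**Lemma 7:** Under Assumptions 1 and 2, the following holds almost surely. For every sequence $S_N$ with a profile $b$ and every self-adjoint noncommutative polynomial $\mathcal P$, the law of $\mathcal P(A,A^T,P_{S_N})$ converges weakly to that of $\mathcal P(a,a^*,s)$.

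*Proof:* See Appendix D.

A limiting spectrum does not bound the cost from above, since one zero eigenvalue makes the cost infinite. Algorithm 1 removes this obstacle. It also handles the large singular values caused by hubs and by the mean of $A$.

---

**Algorithm 1** Completion of a Node Set

**Input:** $A$, a set $S$, and $\varepsilon\in[1/N,1/12]$.

1. Choose a subspace $\mathcal Y$ of dimension $r=\lceil2\varepsilon N\rceil$ that contains the $\lfloor\varepsilon N\rfloor$ lowest eigenvectors of $H(S)$ and the $\lfloor\varepsilon N\rfloor$ leading right singular vectors of $A$.
2. Apply Lemma 3 with $k=4r$ to an orthonormal basis $U$ of $\mathcal Y$.
3. **return** the support $S'$ of $D$, which has at most $12\varepsilon N$ nodes.

---

**Lemma 8:** Let $\|A\|_F^2\le\alpha N$, $t_f\le T$ and $L\ge1/t_f$. Suppose that $H(S)$ has at most $\varepsilon N$ eigenvalues below $1/L$. Then $H(S\cup S')$ is invertible and

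$$H(S\cup S')^{-1}\preceq CL\,(I+|A|),\qquad|A|=(A^TA)^{1/2},$$

where $C$ depends only on $\alpha$, $\varepsilon$ and $T$.

*Proof:* See Appendix E.

**Lemma 9:** Assume (3). Let $t_f\le T$, possibly depending on $N$, and let $\inf_N\lambda_Nt_f>0$. Suppose that the law of $\lambda_NH(S_N)$ converges weakly on $[0,\infty]$ to $\chi$, and put $\mathcal I=\int x^{-1}d\chi$. Then

$$\liminf\frac{\mathcal E(S_N)}{\lambda_NN}\ge\mathcal I.$$

If $\mathcal I<\infty$, Algorithm 1 gives $\limsup\mathcal E(S_N\cup S_N')/(\lambda_NN)\le\mathcal I$. This holds for each fixed $\varepsilon$, and hence also when $\varepsilon\to0$ sufficiently slowly.

*Proof:* For the lower bound, integrate $(x+z)^{-1}$ and let $z\to0$.

If $\mathcal I<\infty$, then $\chi(\{0\})=0$. So Lemma 8 applies for large $N$ with $L=L_0\lambda_N$, where $L_0$ depends on $\varepsilon$ but not on $N$. Fix $\delta>0$. By (3) and the Cauchy–Schwarz inequality, the $\lfloor\delta N\rfloor$ largest eigenvalues of $(\lambda_NH(S_N\cup S_N'))^{-1}$ sum to at most $CL_0(\delta+\sqrt{\alpha\delta})N$.

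Each remaining eigenvalue is at most the corresponding reciprocal eigenvalue of $\lambda_NH(S_N)$. Since $\chi(\{0\})=0$, these reciprocals are eventually bounded by a constant $L_\delta$. Their sum divided by $N$ is therefore at most $\int\min\{x^{-1},L_\delta\}d\chi+o(1)\le\mathcal I+o(1)$. Let $N\to\infty$ and then $\delta\to0$. ∎

We can now state the first main result.

**Theorem 1:** Let Assumptions 1 and 2 hold, and fix $t_f>0$. For $\rho\in(0,1)$, the infimum $F^*(\rho)$ is finite, attained, and nonincreasing in $\rho$. Almost surely, the following statements hold.

1. Every sequence $S_N$ with profile $b$ satisfies $\liminf\mathcal E(S_N)/N\ge F(b)$. If $F(b)<\infty$, adding $o(N)$ nodes by Algorithm 1 gives $\mathcal E(S_N\cup S_N')/N\to F(b)$.
2. If $M/N\to\rho$, then
$$F^*(\rho)\le\liminf\frac{\mathcal E^*(M)}N\le\limsup\frac{\mathcal E^*(M)}N\le\lim_{\rho'\uparrow\rho}F^*(\rho').$$
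3. If, in addition, $F^*$ is left-continuous at $\rho$, then $\mathcal E^*(M)/N\to F^*(\rho)$, and every subsequential profile of key node sets minimizes (8). This covers all but countably many $\rho$.

*Proof:* Apply Lemma 7 to the polynomials (4). The convergence rate in Lemma 4 is uniform in $N$, so the law of $H(S_N)$ converges to that of $h_b$. Adding $o(N)$ nodes preserves the profile. Statement 1 now follows from Lemma 9 with $\lambda_N=1$.

If $b\le b'$, we may couple $s\le s'$, which gives $h_b\le h_{b'}$. Hence $F^*$ is nonincreasing.

For finiteness, take $b\equiv\rho'<\rho$ with $1/\rho'$ not an integer. Then $h_b$ has no kernel. Lemma 8 with $12\varepsilon<\rho-\rho'$ yields sets of at most $\rho N$ nodes and cost $O(N+\mathrm{tr}|A|)=O(N)$. By statement 1, any subsequential profile of these sets has finite cost.

The profiles of mass $\rho$ form a weak-$*$ compact metrizable subset of $L^\infty(\nu)$. If $b_n\to b$ in this topology, Skorokhod's theorem lets the triples $(p,q,s)$ converge almost surely. By Lemma 4, $h_{b_n}\to h_b$ in measure. Thus $F$ is lower semicontinuous, and the infimum is attained.

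Applying statement 1 to subsequences of key node sets gives the lower bound in statement 2. For the upper bound, realize a minimizer of mass $\rho'<\rho$, complete it, and pad the result to $M$ nodes. Statement 3 follows from statements 1 and 2. ∎

**Remark 3:** Since $d$ may grow arbitrarily slowly, statement 3 also describes networks of large constant mean degree. Given $\varepsilon>0$, every sufficiently large fixed $d$ satisfies $|\mathcal E^*(M)/N-F^*(\rho)|\le\varepsilon$ with probability at least $1-\varepsilon$ for large $N$. Otherwise, a diagonal sequence would contradict the theorem.

## V. DETERMINATION OF KEY NODES

By Theorem 1, it remains to describe the optimal profiles.

### A. Threshold Rule for an Arbitrary Horizon

After each state is divided by the square root of its in-degree, nodes with the same degree product have the same dynamics. Of two such nodes, the one with the lower in-degree has the cheaper input and the larger initial variance. Both effects favor actuating it.

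**Theorem 2:** Let $\nu$ be as in Assumption 1, and fix $t_f>0$ and $\rho\in(0,1)$. For every minimizer $b$ of (8), there is a function $\theta$ with values in $[0,\infty]$ such that, $\nu$-almost everywhere,

$$b(p,q)=\begin{cases}1,&q/p>\theta(pq),\\0,&q/p<\theta(pq).\end{cases}$$

*Proof:* Put $w=pq$. Enlarge the probability space so that $(p,s)$ and $(p',s')$ are conditionally independent copies given $w$. Interchanging the two copies preserves the measure and the event

$$\Omega_0=\{(s-s')(p-p')>0\}.$$

If $\mathbb P(\Omega_0)=0$, then for almost every $w$ the selected values of $p$ do not exceed the unselected ones. Since $q/p=w/p^2$, this is the assertion. Suppose instead that $\mathbb P(\Omega_0)>0$.

Let $\tilde p=p'$ on $\Omega_0$ and $\tilde p=p$ elsewhere. By symmetry, $(\tilde p,w/\tilde p)$ has law $\nu$. So $(\tilde p,w/\tilde p,s)$ defines a profile $\tilde b$ of mass $\rho$. We show that $F(\tilde b)<F(b)$.

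Put $a_0=cw^{1/2}$, $\sigma=s/p$ and $\tilde\sigma=s/\tilde p$. We have $a=p^{1/2}a_0p^{-1/2}$, and likewise for $\tilde b$. Hence

$$\gamma:=p^{-1/2}h_bp^{-1/2}=\lim_ng_n(a_0,\sigma),\qquad\tilde\gamma:=\tilde p^{-1/2}h_{\tilde b}\tilde p^{-1/2}=\lim_ng_n(a_0,\tilde\sigma).$$

Here $\tilde\sigma\ge\sigma$, with strict inequality on $\Omega_0\cap\{s=1\}$, an event of positive probability. With $\sigma_1=\min\{1,p(\tilde\sigma-\sigma)\}$,

$$\tilde\gamma-\gamma\ge p^{-1/2}g(a,\sigma_1)p^{-1/2}.$$

The right side is nonzero by (6) with $n=0$. Also, $\gamma$ has no kernel because $F(b)<\infty$. Therefore

$$\gamma^{-1}-\tilde\gamma^{-1}\ge0,\qquad\gamma^{-1}\ne\tilde\gamma^{-1}.\tag{14}$$

For $z>0$, let $\Delta=E_{\mathcal D}[(\gamma+z)^{-1}]$, and let $\Delta'$ be its image under the interchange. Apply Lemma 5 with $(1,\min\{w,R\},\sigma)$ in place of $(p,q,\sigma)$ and with $m$ from (4). The left side of (10) is a function of $(w,\sigma)$ that is nonincreasing in $\sigma$. Letting $\eta\to0$, $R\to\infty$ and $n\to\infty$ gives $\Delta\le\Delta'$ on $\{s=1,s'=0\}$. Consequently,

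$$\mathbb E\frac\Delta p-\mathbb E\frac\Delta{\tilde p}=\frac12\,\mathbb E\Big[1_{\Omega_0}(\Delta-\Delta')\Big(\frac1p-\frac1{p'}\Big)\Big]\ge0.$$

Let $z\to0$. By monotone convergence, (14) and the faithfulness of $\varphi$,

$$\infty>F(b)=\varphi(p^{-1/2}\gamma^{-1}p^{-1/2})\ge\varphi(\tilde p^{-1/2}\gamma^{-1}\tilde p^{-1/2})>\varphi(\tilde p^{-1/2}\tilde\gamma^{-1}\tilde p^{-1/2})=F(\tilde b).$$

This contradicts the minimality of $b$. ∎

### B. Closed Form for Short Horizons

For a fixed system, the energy of fast controls grows like an odd power of $1/t_f$ [12]. We need the corresponding statement when the dimension grows as well. Put

$$\kappa_J=(2J+1)\big((2J)!/J!\big)^2,$$

so that $\kappa_1=12$ and $\kappa_2=720$.

**Lemma 10:** Suppose that (3) and the conclusion of Lemma 7 hold, and let $t_f\to0$ as $N\to\infty$. Let $S_N$ have a profile $b$ whose mass satisfies (11). Then the law of $\kappa_Jt_f^{-(2J+1)}H(S_N)$ converges weakly on $[0,\infty]$ to a law $\chi$ with $\int x^{-1}d\chi=\Phi(b)$.

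*Proof:* See Appendix F.

**Theorem 3:** Let Assumptions 1 and 2 hold. Let $M/N\to\rho$ with $1/(J+1)<\rho<1/J$, and let $t_f\to0$ at any rate. Almost surely,

$$\mathcal E^*(M)=(1+o(1))\,\frac{\kappa_JN}{t_f^{2J+1}}\,\min\Big\{\Phi(b):\int b\,d\nu=\rho\Big\},\tag{15}$$

and every subsequential profile of key node sets attains the minimum. Any sequence of sets with a minimizing profile attains (15) after $o(N)$ nodes are added by Algorithm 1.

For a minimizer $b$, take $y_k$ from (12), put $\hat f(y)=y/(1+y)^2$, and define

$$\psi(p,q)=\frac{1/p}{\mathbb E[(1-s)/p]}+\frac{f(qy_J)}{\mathbb E[s\hat f(qy_J)]}-\sum_{k=1}^{J-1}\frac{f(pqy_k)}{\mathbb E[(1-s)\hat f(pqy_k)]}.\tag{16}$$

There is a constant $\psi_0$ such that, $\nu$-almost everywhere, $b=1$ where $\psi>\psi_0$ and $b=0$ where $\psi<\psi_0$. The score $\psi$ is strictly decreasing in $p$.

*Proof:* Lemmas 9 and 10 give statement 1 of Theorem 1 with $\Phi$ in place of $F$ and with the normalization $\kappa_JNt_f^{-(2J+1)}$.

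The left sides of (12) are weak-$*$ continuous in $b$ and strictly increasing in $y_k$. So $\Phi$ is weak-$*$ continuous on the profiles satisfying (11), and its minimum at mass $\rho$ is attained. Subsequential profiles of key node sets give the lower bound in (15). For the upper bound, realize $(1-\delta)b$ for a minimizer $b$, complete it, pad it to $M$ nodes, and let $\delta\to0$. The two claims following (15) are now immediate.

Let $b'$ be another profile of mass $\rho$. Differentiate (12) along $b+\delta(b'-b)$ at $\delta=0$. Since $yf'(y)=\hat f(y)$,

$$\frac{d\log y_k}{d\delta}=\frac{\int f(pqy_k)(b'-b)\,d\nu}{\mathbb E[(1-s)\hat f(pqy_k)]}\quad(k<J),\qquad\frac{d\log y_J}{d\delta}=-\frac{\int f(qy_J)(b'-b)\,d\nu}{\mathbb E[s\hat f(qy_J)]}.$$

Thus the derivative of $\log\Phi$ is $-\int\psi\,(b'-b)\,d\nu$, and it must be nonnegative. So $b$ maximizes $\int\psi b'\,d\nu$ among profiles of mass $\rho$, which is the threshold property. Monotonicity in $p$ is evident from (16). ∎

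**Remark 4:** The first term of (16) favors nodes that are hard to reach, and the second favors nodes that reach many others. The negative terms account for relaying: a node with a large degree product is useful when left unactuated. Since $\psi$ depends on $b$, the threshold property is a self-consistent necessary condition. For fixed $y_1,\dots,y_J$, however, both (12) and (13) are affine in $b$. The global minimum is therefore a minimum over $J$ scalars of the value of a linear program.

## VI. EXAMPLES

We apply the theorems to the selection methods of [1] and [11]. Assumptions 1 and 2 remain in force.

*ER networks.* Here $\nu=\delta_{(1,1)}$, so there is only one profile of mass $\rho$. By Theorem 1, any set of $M$ nodes costs at most $(1+o(1))\mathcal E^*(M)$ after $o(N)$ nodes are added. Any leading-order advantage of optimization over random allocation is thus due to a vanishing fraction of the nodes.

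For short horizons, (12) gives $y_k=(1-(k+1)\rho)/(k\rho)$ for $k<J$, and $y_J=(1-J\rho)/((J+1)\rho-1)$. Hence

$$\mathcal E^*(M)\sim\frac{\kappa_J\,(1-J\rho)}{(J-1)!\,\rho^{J-1}\,((J+1)\rho-1)}\cdot\frac N{t_f^{2J+1}}.$$

The exponent jumps at the reciprocals of integers, in keeping with the energy bands observed in [6].

*The convex relaxation.* The relaxation in [1] admits the uniform weights $M/N$. With all nodes actuated, the trajectory $(1-t/t_f)x_0$ has average energy $O(N/t_f)$ for $t_f\le1$, by (3). The relaxed optimum is therefore $O(N/t_f)$. In the setting of Theorem 3, it lies below the true optimum by a factor of order at least $t_f^{-2J}$.

*Ranking by in-degree.* Suppose that $q\equiv1$. Since $\psi$ decreases strictly in $p$, the minimizer in Theorem 3 selects the fraction $\rho$ of nodes with the lowest in-degrees. For general $\nu$, the same ordering holds within each out-degree. This proves, for short horizons, a precise form of the tendency reported in [1].

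*Ranking by degree ratio.* Let $p\equiv1$. Let a fraction $\varepsilon$ of the nodes be hubs with $q=\bar q$, and let the others have $q=(1-\varepsilon\bar q)/(1-\varepsilon)$. As $\varepsilon\to0$, the constants in (16) approach their ER values, uniformly in $b$. If we then let $\bar q\to\infty$ and use $\hat f=f(1-f)$, the score of a hub minus that of an ordinary node tends to

$$\frac1{1-J\rho}-\sum_{k=2}^J\frac1{1-k\rho}.$$

This is positive for $J=1$ and negative for $J\ge3$. Fix a large $\bar q$ and then a small $\varepsilon<\min\{\rho,1-\rho\}$. Ordinary nodes have $0<b<1$, so their score equals $\psi_0$.

Every minimizer in Theorem 3 therefore selects all the hubs if $\rho>1/2$, and none of them if $\rho<1/3$. The hubs have the largest ratio $q/p$. So in the second case the ratio rule is strictly suboptimal for the cost (2) as $t_f\to0$. This does not conflict with the experiments in [11], which use a different Gramian and compare against random placement.

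## VII. CONCLUSION

For directed expected-degree networks of diverging mean degree, minimum-energy selection reduces to a problem on the joint degree distribution. Its solutions are threshold rules at every fixed horizon. For horizons tending to zero and noninteger $1/\rho$, both the cost functional and the score are explicit.

We have not excluded jumps of $F^*$, and Theorem 3 does not cover integer $1/\rho$. The exact optimum at a fixed mean degree is not determined here. Undirected and preferential attachment networks also lie outside the model.

## APPENDIX A: PROOF OF LEMMA 4

Put $L=(3\alpha/\varepsilon)^{1/2}$. For $k\ge1$, let $Q_k$ be the spectral projection of $(aa^*)^{1/2}$ for $(Lk^{3/4},\infty)$. Markov's inequality gives $\varphi(Q_k)\le\varepsilon/(3k^{3/2})$. Let $Q$ project onto the common kernel of the operators $Q_ka^{*(k-1)}$. Then $\varphi(1-Q)\le\sum_k\varphi(Q_k)\le\varepsilon$. Moreover,

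$$a^{*k}Q=a^*(1-Q_k)a^{*(k-1)}Q,$$

and (5) follows by induction.

The series $\sum_k(Lt_f)^k(k!)^{-1/4}$ converges. So $Qg_nQ$ is Cauchy in norm, at a rate depending only on $Lt_f$. Facts 1 and 2 of Section II-A give the asserted convergence. Each $g_n$ is positive because $(m_{jk})$ is a Gram matrix.

If a vector $v$ lies in both $\ker g$ and the range of $Q$, then

$$0=\langle QgQv,v\rangle=\int_0^{t_f}\Big|\sum_k\frac{(-t)^k}{k!}\sigma^{1/2}a^{*k}v\Big|^2dt.$$

Every coefficient of this entire function must vanish. Hence the right side of (6) is at least $\varphi(\ker g)-\varepsilon$. Let $\varepsilon\to0$. ∎

## APPENDIX B: PROOF OF LEMMA 5

Put $\Lambda_0=\sigma m+\eta I$, $\Sigma_0=\mathrm{diag}(z^{-1},\eta,\dots,\eta)$ and $T=I-Z\otimes a^*$. Apply Lemma 1 with

$$M_0=\begin{pmatrix}\Lambda_0&I\\-I&\Sigma_0\end{pmatrix},\qquad Y=\begin{pmatrix}0&-Z^T\otimes a\\Z\otimes a^*&0\end{pmatrix}.$$

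The diagonal blocks of $(M_0+Y)^{-1}$ are $(\Lambda_0+T^*\Sigma_0^{-1}T)^{-1}$ and $(\Sigma_0+T\Lambda_0^{-1}T^*)^{-1}$. Thus the diagonal blocks $G_{11}$ and $G_{22}$ of $G$ are positive. By (1),

$$-E_{\mathcal D}[YGY]=\mathrm{diag}(p\Gamma,q\Theta),\qquad\Gamma=Z^T\mathbb E[qG_{22}]Z,\quad\Theta=Z\,\mathbb E[pG_{11}]Z^T.$$

It follows that $G=\begin{pmatrix}\Lambda&I\\-I&\Sigma\end{pmatrix}^{-1}$, and its diagonal blocks give (9). Conversely, every positive semidefinite solution of (9) produces a solution of the equation in Lemma 1. This proves uniqueness.

If $m$ is diagonal, conjugation by $\mathrm{diag}(e^{ik\theta})$ in both blocks only multiplies $c$ by a phase. So it leaves $G$ unchanged, and $G_{11}$ and $G_{22}$ are diagonal.

Finally, put $\Pi=T^{-1}\Sigma_0(T^*)^{-1}$. The first diagonal block of $(M_0+Y)^{-1}$ equals $(I+\Pi\Lambda_0)^{-1}\Pi$. This is norm-continuous at $\eta=0$, because $\Pi\Lambda_0$ has nonnegative spectrum. At $\eta=0$ we have $\Pi=z^{-1}WW^*$, where $W$ is the column with entries $1,a^*,\dots,a^{*n}$, and $W^*\Lambda_0W=K$. The block then equals $W(z+K)^{-1}W^*$. Its $(0,0)$ entry gives (10). ∎

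## APPENDIX C: PROOF OF LEMMA 6

Use Lemma 5 with $n=J$, $\sigma=s$ and $m=\mathrm{diag}(\mu,\dots,\mu,\vartheta)$, where $\vartheta\in\{0,1\}$. Take any sequence $(z,\mu)\to(0,\infty)$. Truncate $p$ and $q$ at a level $R\to\infty$ that grows so fast that $V=\varphi((K+z)^{-1})$ changes by $o(1)$. Below, $p$, $q$ and $w=pq$ denote the truncated variables. They converge pointwise to the original ones from below.

For fixed $(z,\mu,R)$, the diagonal entries in (9) satisfy $\Theta_0=\Gamma_J=0$ and

$$\Theta_1\le R/z,\qquad\Theta_{k+1}\le R(\eta+R\Theta_k),\qquad\Gamma_{k-1}\le R(m_{kk}+\eta+R\Gamma_k)\qquad(k\ge1).$$

We may therefore pass to a subsequential limit as $\eta\to0$. In this limit, put

$$D_0=z+s\mu+p\Gamma_0,\qquad X_k=\Theta_k\Gamma_k,\qquad D_k=1+s\mu q\Theta_k+wX_k\quad(1\le k<J).$$

Also put $\pi_k=\Theta_{k+1}\Gamma_k$ for $0\le k<J$. Equations (9) and (10) give

$$V=\mathbb E\frac1{D_0},\qquad\Theta_1=\mathbb E\frac p{D_0}\ge p_0V,\qquad\pi_{J-1}=\mathbb E[s\,f(\vartheta q\Theta_J)],\tag{17}$$

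$$\Theta_{k+1}=\mathbb E\frac{w\Theta_k}{D_k},\qquad\pi_k=\mathbb E\frac{wX_k}{D_k},\qquad\pi_{k-1}=1-\mathbb E\frac1{D_k}\quad(1\le k<J).\tag{18}$$

Let $\delta_0=\mathbb E[s\mu/D_0]$ and $\delta_k=\mathbb E[s\mu q\Theta_k/D_k]$ for $1\le k<J$. These numbers lie in $[0,\rho]$, and

$$\pi_k=1-zV-\delta_0-\dots-\delta_k\qquad(0\le k<J).\tag{19}$$

*Step 1.* Suppose that $\Theta_1\to\infty$ along a subsequence. We claim that, along it, $\Theta_1,\dots,\Theta_J\to\infty$ and all $\delta_k\to\rho$.

First, $\Gamma_0=\pi_0/\Theta_1\to0$, so $\delta_0\to\rho$. By (18) and (19), $\mathbb E[1/D_k]\ge\rho-o(1)$ for $1\le k<J$. Since $D_k\ge1+p_0^2X_k$, each $X_k$ is bounded. If $\Theta_k\to\infty$, it follows that $\delta_k\to\rho$ and

$$\Theta_{k+1}\ge\frac{(1-\rho)p_0^2}{1+p_0^2X_k}\,\Theta_k\to\infty.$$

Induction proves the claim.

*Step 2.* Let $\vartheta=0$. Then $\pi_{J-1}=0$, so (19) gives $zV\ge1-J\rho>0$. By (17), $\Theta_1\to\infty$. Step 1 and (19) now give $zV\to1-J\rho$. Since $K=\mu K_<$, we also have $zV\to\varphi(\ker K_<)$. This proves the first assertion.

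*Step 3.* Let $\vartheta=1$. If $\Theta_1\to\infty$ along a subsequence, Step 1 and (17) give $\pi_{J-1}\to\rho$, while (19) gives $\pi_{J-1}\le1-J\rho+o(1)$. This contradicts (11). Hence $\Theta_1$ and $V$ are bounded. By (19), all $\pi_k\ge1-J\rho-o(1)$.

By (17), $\Theta_J$ is bounded away from zero. Suppose that $\Theta_{k+1}$ is bounded away from zero. Then $\Gamma_k=\pi_k/\Theta_{k+1}$ is bounded. If $k\ge1$, the inequality $\pi_k\le\mathbb Ef(wX_k)$ keeps $X_k$ away from zero, and hence also $\Theta_k=X_k/\Gamma_k$. By downward induction, all $\Gamma_k$ are bounded and $\Theta_1,\dots,\Theta_J$ stay away from zero.

Since $\mu\to\infty$, dominated convergence gives $\delta_k\to\rho$ and $\mathbb E[swX_k/D_k]\to0$. Therefore $\pi_k\to1-(k+1)\rho$. Comparing (17) and (18) with (12), strict monotonicity yields $X_k\to y_k$ for $1\le k<J$ and $\Theta_J\to y_J$. Thus

$$\frac1{\Gamma_0}=\frac{\Theta_JX_1\cdots X_{J-1}}{\pi_0\cdots\pi_{J-1}}\to\prod_{k=1}^J\frac{y_k}{1-k\rho},$$

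and $V=\mathbb E[1/D_0]\to\Phi(b)$. ∎

## APPENDIX D: PROOF OF LEMMA 7

Fix a sequence of levels $R\to\infty$ that are not atoms of either marginal of $\nu$. For one such level, let $\Pi$ project onto the nodes with $\max\{p_i,q_i\}\le R$, and let $\iota\in\mathcal D$ be the corresponding indicator. Put

$$X=\Pi A\Pi-\mathbb E[\Pi A\Pi],\qquad a_R=\iota a\iota.$$

For large $N$, the subtracted matrix has rank at most one. The entries of $X$ are independent, centered, and $O(d^{-1/2})$. On the retained nodes, their variances are $(1+o(1))p_iq_j/N$. Their absolute moments of order $k\ge3$ are $O(d^{1-k/2}/N)$.

*Step 1: deterministic sets.* Let $S_N$ be deterministic with profile $b$. Expand the expected normalized trace of a word in $X$, $X^T$ and $P_{S_N}$ as a sum over closed walks. Each entry of $X$ that occurs must occur at least twice.

Walks with $v$ vertices and $\ell$ distinct entries have $v\le\ell+1$ and contribute $O(N^{v-\ell-1})$. There is a further factor $o(1)$ if some entry occurs at least three times. So only doubly traversed trees survive, and their weights involve only the variances. The limit is therefore the same as for $\Pi\,\mathrm{diag}(\sqrt{p_i})\,G_N\,\mathrm{diag}(\sqrt{q_i})\,\Pi$. By Lemma 1, it is the trace of the same word in $a_R$, $a_R^*$ and $s$.

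*Step 2: all sets.* Consider a self-adjoint linear pencil

$$\mathcal L_S=\beta_1\otimes X+\beta_1^*\otimes X^T+\beta_2\otimes P_S,$$

where $\beta_1$ and $\beta_2=\beta_2^*$ are fixed matrices over $\mathbb Q[i]$. For rational $x$, the function $N^{-1}\mathrm{tr}(\mathcal L_S-x)_+$ is convex in $X$. It is $O(N^{-1/2})$-Lipschitz in the Frobenius norm, uniformly in $S$. By Lemma 2, the probability that it deviates from its mean by more than $\delta$ for some $S$ is at most

$$2^NC\exp(-\delta^2Nd/C).$$

This is summable because $d\to\infty$. Almost surely, the largest deviation over $S$ tends to zero for each of the countably many choices of $R,\beta_1,\beta_2,x$.

Fix such an outcome and any sequence $S_N$ with profile $b$. The means are deterministic functions of the sets, so Step 1 identifies their limits. Convergence of the integrals of $(\,\cdot-x)_+$ for all rational $x$ implies weak convergence. Hence the law of each pencil $\mathcal L_{S_N}$ converges to that of the same pencil in $a_R$ and $s$.

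*Step 3: polynomials.* The pencil with off-diagonal blocks $X$ and $X^T$ shows that only $o(N)$ singular values of $X$ exceed $\|a_R\|+1$. Delete them, and call the result $X'$. Pencils in $X'$ have the same limiting laws and bounded norms, so their moments converge.

We use a form of the linearization trick [24]. Given a word $Y_1\cdots Y_n$ in $X'$, $X'^T$ and $P_{S_N}$, let $\mathbf Y$ have the block $Y_j$ in position $(j,j+1\bmod n)$. On the unit circle, $\mathrm{tr}(\zeta\mathbf Y+\bar\zeta\mathbf Y^*)^n$ is a trigonometric polynomial in $\zeta$. Its coefficient of $\zeta^n$ is $n\,\mathrm{tr}(Y_1\cdots Y_n)$, and it is determined by $2n+1$ values with $\zeta\in\mathbb Q[i]$. So all mixed moments converge, and the lemma holds with $X'$ and $a_R$ in place of $A$ and $a$.

The normalized ranks of $A-X'$ and $a-a_R$ are at most $2\mathbb P(\iota=0)+o(1)$. These replacements change a fixed polynomial by at most a constant multiple of that rank. Let $R\to\infty$ and use fact 3 of Section II-A. ∎

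## APPENDIX E: PROOF OF LEMMA 8

Constants below depend only on $\alpha$, $\varepsilon$ and $T$. Lemma 3 gives $U^TP_{S'}U\succeq(r/4N)I\succeq(\varepsilon/2)I$. Define

$$\Pi=P_{S'}U(U^TP_{S'}U)^{-1}U^T,\qquad\Pi'=I-\Pi.$$

Then $\Pi$ is an oblique projection with kernel $\mathcal Y^\perp$ and norm at most $\sqrt{2/\varepsilon}$. Its range consists of vectors supported on $S'$. On $\mathcal Y^\perp$, the norm of $A$ is at most $\sqrt{\alpha/\varepsilon}$. Hence $\|A\Pi'\|\le C$.

Given $x_0$, put $E_0=x_0^T(I+|A|)x_0$ and $\zeta(t)=(1-t/t_f)e^{-|A|t}x_0$. Diagonalizing $|A|$ gives

$$\int_0^{t_f}(|\zeta|^2+|A\zeta|^2)\,dt\le CE_0,\qquad\int_0^{t_f}|\dot\zeta|^2dt\le CE_0/t_f.$$

In particular, $A\Pi\zeta=A\zeta-A\Pi'\zeta$ has squared $L^2$ norm at most $CE_0$. Let $v$ solve

$$\dot v=\Pi'A\Pi'v+\Pi'A\Pi\zeta,\qquad v(t_f)=0.$$

Then $v(t)\in\mathcal Y^\perp$, and Grönwall's inequality gives $\sup_t|v(t)|^2\le CE_0$. The trajectory $x=\Pi\zeta+v$ ends at the origin and satisfies

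$$\dot x-Ax=\Pi(\dot\zeta-Ax).$$

The right side is an input supported on $S'$, with energy at most $CE_0/t_f\le CLE_0$.

The remainder $x_0-x(0)=\Pi'x_0-v(0)$ lies in $\mathcal Y^\perp$ and has squared norm at most $CE_0$. It is therefore spanned by eigenvectors of $H(S)$ with eigenvalues at least $1/L$. So an input on $S$ steers it to the origin with energy at most $CLE_0$. The sum of the two inputs steers $x_0$ to the origin with energy at most $CLE_0$, after enlarging $C$. ∎

## APPENDIX F: PROOF OF LEMMA 10

Write $\mathcal H_N=\kappa_Jt_f^{-(2J+1)}H(S_N)$. Let $K_{N,\mu}$ be $K_\mu$ with $(A,P_{S_N})$ in place of $(a,s)$. By Lemma 7, its law converges to the law $\chi_\mu$ of $K_\mu$. The laws $\chi_\mu$ increase stochastically with $\mu$, so they converge on $[0,\infty]$ to some $\chi$. Lemma 6 gives $\int x^{-1}d\chi=\Phi(b)$.

Let $\mathsf n(Y;x)$ be the fraction of eigenvalues of $Y$ that are at most $x$. It suffices to prove, for $0<x<x'<\infty$, that

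$$\limsup\mathsf n(\mathcal H_N;x)\le\chi([0,x']),\qquad\liminf\mathsf n(\mathcal H_N;x')\ge\chi([0,x)).\tag{20}$$

Fix $\varepsilon\in(0,1)$, and let $\mathcal Q$ be the range of the projection in (5) for $A$. Put $O_k=(-1)^kB^T(A^T)^k/k!$. By (5), uniformly for $v\in\mathcal Q$,

$$(v^T\mathcal H_Nv)^{1/2}=\Big(\kappa_J\int_0^1\Big|\sum_{k=0}^Jt_f^{k-J}\tau^kO_kv\Big|^2d\tau\Big)^{1/2}+O(t_f)|v|.\tag{21}$$

Let $\sum_k\ell_k\tau^k$ be the monic Legendre polynomial of degree $J$ on $[0,1]$. Its squared norm is $(J!)^2/\kappa_J$. Hence, for any vectors $v_0,\dots,v_J$,

$$\kappa_J\int_0^1\Big|\sum_{k=0}^J\tau^kv_k\Big|^2d\tau\ge|J!\,v_J|^2,\quad\text{with equality if }v_k=\ell_kv_J\text{ for all }k.\tag{22}$$

*First inequality.* Take a unit vector $v\in\mathcal Q$ in the spectral subspace of $\mathcal H_N$ for $[0,x]$. The polynomial in (21) has bounded norm, so its coefficients are bounded. Thus $O_kv=O(t_f)$ for $k<J$. By (22), $|J!\,O_Jv|\le\sqrt x+O(t_f)$.

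For fixed $\mu$ and large $N$, it follows that $v^TK_{N,\mu}v\le x'$. The min–max principle gives $\mathsf n(\mathcal H_N;x)\le\mathsf n(K_{N,\mu};x')+\varepsilon$. Let $N\to\infty$, $\mu\to\infty$ and $\varepsilon\to0$.

*Second inequality.* Stack $O_0,\dots,O_{J-1}$ into a matrix $\mathcal O$ with $(J\rho+o(1))N$ rows. By Lemma 6, $K_<$ has normalized rank $J\rho$. By Lemma 7, at least $(J\rho-\varepsilon)N$ singular values of $\mathcal O$ therefore exceed a positive constant for large $N$. Inverting these singular values gives a matrix $W$ with

$$\|W\|\le C,\qquad\mathrm{rank}(I-\mathcal OW)\le2\varepsilon N.$$

Here and below, $C$ is independent of $N$ and $\mu$. Define

$$\mathcal Rv=\big(t_f^{J-k}\ell_kO_Jv-O_kv\big)_{k<J},\qquad\tilde v=v+W\mathcal Rv.$$

On the spectral subspace of $K_{N,\mu}$ for $[0,x]$, we have $|\mathcal Rv|\le C(\mu^{-1/2}+t_f)|v|$. Restrict this subspace by the linear conditions

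$$(I-\mathcal OW)\mathcal Rv=0,\qquad v\in\mathcal Q,\qquad W\mathcal Rv\in\mathcal Q.$$

They lower its dimension by at most $4\varepsilon N$. On the restricted subspace, $O_k\tilde v=t_f^{J-k}\ell_kO_Jv$ for $k<J$. Moreover, (5) gives

$$|\tilde v-v|+|O_J(\tilde v-v)|\le C(\mu^{-1/2}+t_f)|v|.$$

By (21) and the equality case of (22),

$$(\tilde v^T\mathcal H_N\tilde v)^{1/2}\le\big(\sqrt x+C(\mu^{-1/2}+t_f)\big)|v|\le\sqrt{x'}\,|\tilde v|$$

for large $\mu$ and $N$. The map $v\mapsto\tilde v$ is then injective, so $\mathsf n(\mathcal H_N;x')\ge\mathsf n(K_{N,\mu};x)-4\varepsilon$. Letting $N\to\infty$, $\mu\to\infty$ and $\varepsilon\to0$ proves (20). ∎
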